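# A sharp law for the selection error of grid-refining searches over finite time averages of hyperbolic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free methods for optimizing infinite time averages assign a sampling error $\sigma_0/\sqrt T$ to a simulation of length $T$. This is the error at a design chosen in advance. We determine the error at a design found by refining the parameter grid, when all simulations start from the same state. The discretized system is assumed to have a mixing hyperbolic attractor with one unstable direction, sensitive dependence on the parameters, and $\sigma_0>0$. The search draws each of its $M$ designs uniformly from a grid cell of level at most $\ell$ that contains an earlier design. Let $L=\min\{T,\ell\log 2/\lambda_*\}$, where $\lambda_*$ is the least value of the positive Lyapunov exponent over the designs. For $1\ll M\ll L$, the largest error that such a search can produce is asymptotically $\sqrt{2ML/T}+\sqrt{2\log M}$ standard deviations. When $M\gg T$ is subexponential in $T$ and $\ell$ is proportional to $T$, the searches that report the lowest values minimize an explicit function that differs from the objective. In an example, they select the worst feasible design.

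## I. Introduction

This work concerns the reliability of the measurements on which the optimization of a chaotic system is based. We consider objective functions on $B=[0,1]^n$ of the form

$$f_h(x)=\lim_{T\to\infty}f(x,h,T),\qquad f(x,h,T)=\frac1T\sum_{t=0}^{T-1}g(x,y_t(x)),\qquad y_{t+1}=\Phi_x(y_t), \tag{1}$$

where the limit is the one obtained from almost every initial state. For a periodically forced ODE marched with a step $h$ that divides the period, $\Phi_x$ is the numerical map over one period and $g$ is the mean output over that period. The step $h$ is fixed throughout.

Beyhaghi, Alimo, Zhao and Bewley [1], extending [2], developed the algorithm α-DOGSX to find a design whose infinite time average is below a target $f_0$. It monitors running averages and refines a Cartesian grid around promising points. Following [3] (see also [4]), the uncertainty of a measurement is modeled as

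$$\sigma(x,h,T)=\sqrt{(C_0(x)h^p)^2+\sigma_0(x)^2/T}. \tag{2}$$

The analysis in [1] assumes that no sampling error exceeds a fixed multiple $\gamma$ of its uncertainty, a hypothesis that its authors call restrictive.

Neither the grid level $\ell$ nor the number $M$ of simulations appears in (2). We ask how the error at the *selected* design depends on them. With independent errors, the answer is the familiar optimizer's curse [5], of size $\sqrt{2\log M}$ standard deviations. A deterministic solver restarted from one initial state $y_0$ behaves differently. All designs in a small cell share an initial stretch of their trajectories. Refining around a fortunate design therefore keeps the fortunate stretch and redraws the rest.

We answer the question for hyperbolic systems with one unstable direction (Assumptions 1–3 below) and for searches that sample uniformly in cells around earlier points. For $1\ll M\ll T$ and a sufficiently fine grid, the sharp value is $\sqrt{2M}$ standard deviations. To leading order in the exponent, $M$ adaptive simulations can mislead as much as $e^M$ independent ones. For larger budgets the error does not tend to zero, and we compute its limit.

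Several ingredients have precedents.

- Errors of order $\sqrt{M/T}$ occur when a data set is reused for freely chosen adaptive queries [6].
- Steering chaos by tiny perturbations goes back to [7]. The closest work is that of Leitão, Lopes and Altmann [8]. They match the size of a perturbation to the time for which a trajectory should be kept, and give heuristic and numerical evidence that rare trajectories can be sampled at polynomial cost.
- Rigorous search bounds are known for trees with independent random increments [9, 10]. Idealized splitting algorithms reach a rare event in a number of steps logarithmic in its inverse probability [11].
- Our estimates use the martingale method for unstable curves [12] and the comparison of parameter and phase derivatives, as in [13].

To our knowledge, the sharp asymptotics below, including the matching bounds over all searches in the class, are new.

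Section II defines the searches and proves the law for moderate budgets. Section III treats large budgets and the false attainment of a target. Section IV works out an example, and Section V gives conclusions.

## II. Refinement Searches with a Moderate Budget

### A. Algorithm

**Definition II.1.** The Cartesian grid of level $j$ is $B_j=B\cap2^{-j}\mathbb Z^n$. It divides $B$ into closed cubes of side $2^{-j}$, called *cells* of level $j$. The level of a cell $I$ is $\ell(I)$. The symbols $P_I$ and $E_I$ refer to a uniformly distributed point of $I$.

**Definition II.2.** A *refinement search* with budget $M$ and finest level $\ell$ simulates designs $x_1,\dots,x_M$, all from $y_0$. Given the past, $x_k$ is uniform in a cell $I_k$ of level at most $\ell$. Here $I_1=B$, and every later $I_k$ contains an earlier design. The *selection error* is

$$Z=\max_{k\le M}\frac{S_T(x_k)}{\sqrt T},\qquad S_t(x)=\frac{t\,[f_h(x)-f(x,h,t)]}{\sigma_0(x)}. \tag{3}$$

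**Remark 1.** The cell $I_k$ may be chosen by any rule, even one that knows the system and all earlier trajectories. Some randomness is needed for an upper bound, since Corollary III.3 shows that a fully informed rule could otherwise name a misleading design at once.

Let $\lambda(x)$ be the positive Lyapunov exponent, and put

$$\lambda_*=\min_{x\in B}\lambda(x),\qquad L=\min\{T,\ \ell\log2/\lambda_*\}.$$

Thus $L$ is roughly the longest stretch of a typical simulation that a cell of level $\ell$ holds fixed. The following search reads only running averages, and uses $\sigma_0$ and $\lambda$ for tuning.

**Algorithm 1.** *Input:* a small $\eta>0$ and a horizon $R>0$. Put $b=L/M$.

1. Draw from $B$ until a point $x^-$ has $\lambda(x^-)\le(1+\eta/2)\lambda_*$. Fix $\hat f=f(x^-,h,T)$, $\hat\sigma=\sigma_0(x^-)$ and $\hat\lambda=\lambda(x^-)$. Write $\hat S_t(x)=t[\hat f-f(x,h,t)]/\hat\sigma$. Let $I$ be the cell of level $\lceil\sqrt b\,\rceil$ containing $x^-$.
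2. Repeat $\lfloor(1-\eta)M\rfloor$ times:
   - Draw $x$ from $I$. Let $\hat\tau$ be the first $t\le T-Rb$ with $|\hat S_t(x)-\hat S_t(x^-)|>b^{1/4}$. If there is none, go to the next repetition.
   - Let $\hat s$ maximize $\hat S_{\hat\tau+s}(x)-s/\sqrt{2b}$ over the integers $0\le s\le Rb$.
   - Replace $I$ by the cell containing $x$ that is $\lfloor\hat\lambda\hat s/\log2\rfloor$ levels finer, without exceeding level $\ell$. Set $x^-=x$.
3. Spend the remaining budget on draws from $I$.

### B. Analysis of the selection error

The following assumptions are made for every $x\in B$.

1. The functions $\Phi$ and $g$ are smooth in $(x,y)$. There is a compact set $U\ni y_0$ such that $\Phi_x$ is a diffeomorphism near $U$ and maps $U$ into its interior. The set $\Lambda_x=\bigcap_t\Phi_x^t(U)$ is a topologically mixing hyperbolic attractor with a one-dimensional unstable direction.
2. The sensitivity $a_t(x)=\|D_xy_t(x)\|$ is unbounded in $t$.
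3. The asymptotic variance $\sigma_0(x)^2$ of $g(x,\cdot)$, that is, the sum of its autocovariances over all integer lags, is positive.

The first assumption passes from an exact period map to its discretizations with small $h$, by structural stability. Below, $C$ and $\rho<1$ denote constants that may depend on the system and the observable, but not on the cell, $T$, $M$ or $\ell$. "With high probability" means with probability tending to one.

We use three classical facts. The first two hold uniformly in $x$ [14, 15].

**F1.** Near $\Lambda_x$ there are a continuous splitting $E^u\oplus E^s$ and a norm in which the diagonal blocks of $D\Phi_x$ expand $E^u$ and contract $E^s$, while the off-diagonal blocks are as small as desired. One splitting serves for all nearby $x$. The cone $\mathcal C=\{|w^s|\le|w^u|\}$ is invariant, and for some $\kappa>1$,

$$|D\Phi_x^k(y)w|\ge C^{-1}\max\{\kappa^k,\|D\Phi_x^k(y)\|\}\,|w|,\qquad w\in\mathcal C. \tag{4}$$

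The bound involving the operator norm uses $\dim E^u=1$: the derivative contracts a hyperplane uniformly transverse to $\mathcal C$.

**F2.** The attractor carries a unique SRB measure $\mu_x$, with support $\Lambda_x$ and exponentially decaying correlations, and $f_h(x)=\mu_x(g(x,\cdot))$. Suppose that a curve $\omega$ in the neighborhood of F1 satisfies $\omega'\in\mathcal C$, $A^{-1}\le|\omega'|\le A$ and $|\omega''|\le A$. Then for Hölder $\phi$,

$$\Big|\int_0^1\phi(\Phi_x^k\omega(s))\,ds-\mu_x(\phi)\Big|\le C_A\|\phi\|\rho^k. \tag{5}$$

The mean and asymptotic variance of a Hölder function of $(x,y)$ are Hölder in $x$, and $\lambda$ is continuous.

**F3.** Measures on periodic orbits are weakly dense among the invariant probability measures [16]. Since $\sigma_0(x)>0$, some invariant $\nu$ has $\nu(g)<f_h(x)$. It is obtained by adding $-\epsilon g$ to the potential of $\mu_x$ [17].

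We begin by attaching to each cell the time at which its trajectories separate.

**Lemma II.1.** *There is a level $\ell_0$ such that each cell $I$ of level at least $\ell_0$ has an integer time $\tau(I)$ with the following properties.*

*(a) On $I$, $\log a_{\tau(I)}=\ell(I)\log2+O(1)$. If $J\subset I$ is $N$ levels finer, then $0\le\tau(J)-\tau(I)\le CN$.*

*(b) We have $\operatorname{diam}I\le C\rho^{\tau(I)}$, and $\operatorname{diam}y_t(I)\le C\rho^{\tau(I)-t}$ for $t\le\tau(I)$.*

*(c) For Hölder $\phi$ and $t\ge\tau(I)$,*
$$\big|E_I[\phi(x,y_t(x))-\mu_x(\phi(x,\cdot))]\big|\le C\rho^{t-\tau(I)}.$$

*Proof.* Fix $x$. Some partial derivative $v_t=\partial y_t/\partial x^i$ is unbounded, and

$$v_{t+1}=D\Phi_x(y_t)v_t+O(1).$$

Once the orbit is near $\Lambda_x$, we have $|v^s_{t+1}|\le\rho|v_t|+C$ in the norm $\max\{|v^u|,|v^s|\}$. Hence $v_t$ lies in the interior of $\mathcal C$ when its norm sets a sufficiently large record. From then on it stays in $\mathcal C$ and grows geometrically. The same holds for nearby designs. By compactness, there are $\ell_0$ and $t_0$ such that, on each cell of level $\ell_0$, one partial derivative $v_t$ is large and lies in $\mathcal C$ for all $t\ge t_0$.

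Iterating the recursion gives

$$v_{t+k}=D\Phi_x^k(y_t)v_t+\sum_{j=1}^kD\Phi_x^{k-j}(y_{t+j})\,O(1).$$

By (4), $\|D\Phi_x^{k-j}(y_{t+j})\|\le C\kappa^{-j}\|D\Phi_x^k(y_t)\|$, so the first term dominates. The same formula bounds the other partial derivatives by $C|v_t|$. Therefore

$$a_t\asymp|v_t|,\qquad a_{t+k}/a_t\asymp\|D\Phi_x^k(y_t)\|\ge C^{-1}\kappa^k\qquad(t\ge t_0). \tag{6}$$

The second derivatives obey the same linear recursion with forcing $O(a_t^2)$. Thus

$$\|D_x^2y_t\|\le Ca_t+C\sum_{t_0\le j<t}\frac{a_t}{a_{j+1}}a_j^2\le Ca_t^2,$$

so $1/a_t$ is Lipschitz, uniformly in $t\geq t_0$.

Let $\tau(I)$ be the first $t\ge t_0$ with $2^{-\ell(I)}\max_Ia_t\ge c_0$, and enlarge $\ell_0$ so that $\tau(I)>t_0$. At that time the left side is at most $Cc_0$. For small $c_0$, the Lipschitz bound shows that $a_{\tau(I)}$ varies on $I$ by at most a factor of two. Parts (a) and (b) now follow from (6).

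For (c), foliate a cell $J$ by segments in the direction $x^i$, parametrized by $[0,1]$. Their images under $y_{\tau(J)}$ satisfy the hypotheses of F2 with a fixed $A$. Freeze the parameter at $x'\in J$ for the next $k$ steps. This moves the state by at most $C\Gamma^k\operatorname{diam}J$, for a fixed $\Gamma$. Applying (5) and averaging over $x'$ bounds the expression in (c), for $J$ at time $\tau(J)+k$, by

$$C\rho^k+C(\Gamma^k\operatorname{diam}J)^\alpha,$$

where $\alpha$ is the Hölder exponent.

Now split $I$ into maximal subcells $J$ with $\tau(J)\ge(1-\epsilon)t$. We may assume that $t$ is large. By (a), $k=t-\tau(J)$ lies between $\min\{t-\tau(I),\epsilon t-C\}$ and $\epsilon t$. For small fixed $\epsilon$, (b) makes both terms exponentially small in $t-\tau(I)$. □

By (b), the sum of a Hölder observable over the first $t\le\tau(I)$ steps varies on $I$ by $O(1)$. We refer to this as the *shared-past bound*. A draw from a cell of level below $\ell_0$ will be treated by conditioning on the level-$\ell_0$ cell in which it falls. For those cells $\tau$ is bounded.

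The growth of $a_t$ is also described by a time sum. Put $\phi_q=q^{-1}\log\|D\Phi_x^q\|$. Taking logarithms in (6) and summing gives, for $t\ge t_0$,

$$\log\frac{a_{t+s}}{a_t}=\sum_{j=t}^{t+s-1}\phi_q(x,y_j)+O(s/q+q). \tag{7}$$

By (4), $\nu(\phi_q)=\lambda(\nu)+O(1/q)$ for every invariant $\nu$, where $\lambda(\nu)$ is its positive exponent.

**Lemma II.2.** *Let $\psi$ be Hölder, with $\mu_x(\psi(x,\cdot))=0$ for all $x$. Put $\psi_t=\psi(x,y_t(x))$ and $X_s=\sum_{0\le j<s}\psi_{\tau(I)+j}$. The following hold uniformly in $I$.*

*(a) $P_I(\max_{s\le b}|X_s|\ge z+C)\le2e^{-z^2/(Cb)}$ for $z\geq0$.*

*(b) Suppose that the asymptotic variance is at most one for all $x$. For $\eta>0$ there are $C_\eta$ and $\theta_\eta>0$ such that, for $0<\theta\le\theta_\eta$,*
$$P_I\Big(\sup_{s\ge0}(X_s-\theta s)\ge z+C_\eta\Big)\le e^{-2\theta z/(1+\eta)}.$$

*(c) Suppose that the asymptotic variance equals one for all $x$. As $b\to\infty$, the process $X_{\lfloor sb\rfloor}/\sqrt b$ converges in law to standard Brownian motion. If $z\to\infty$ and $z^2=o(b)$, then $P_I(X_b\ge z\sqrt b)\ge e^{-(1+o(1))z^2/2}$.*

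*Proof.* Let $J_s(x)$ be the largest subcell of $I$ that contains $x$ and has $\tau(J_s)\ge\tau(I)+s$. These cells form nested partitions, and $\tau(J_s)\le\tau(I)+s+C$. Define the martingale

$$m_s=\sum_{t\ge\tau(I)}(E_{J_s}\psi_t-E_I\psi_t).$$

Lemma II.1(b) controls the terms before $\tau(J_s)$, and Lemma II.1(c) controls the rest. They give $m_s=X_s+O(1)$. In particular, $m_s$ has bounded increments, and (a) is Azuma's maximal inequality.

For $t\geq\tau(I)$, condition on the partition that separates at time $t+k/2+O(1)$. The same two estimates give $|E_I\psi_t\psi_{t+k}|\le C\rho^k$. For fixed $k$, apply Lemma II.1(c) to $\psi\cdot\psi\circ\Phi_x^k$. It shows that $E_I\psi_t\psi_{t+k}$ approaches the stationary covariance, averaged over $I$, as $t-\tau(I)\to\infty$. Summing, we find that $E_IX_r^2/r$ differs from the average asymptotic variance by $o(1)$ as $r\to\infty$, uniformly in $I$. Applying this to $J_s$ gives

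$$E[(m_{s+r}-m_s)^2\mid J_s]\le(1+o(1))r \tag{8}$$

in case (b), with asymptotic equality in case (c).

For (b), fix $r$ so that (8) is at most $(1+\eta/2)r$. The block increments are bounded by $Cr$. Hence

$$\exp\{\beta m_{jr}-(1+\eta)\beta^2jr/2\}$$

is a supermartingale in $j$ for all small $\beta>0$. Apply the maximal inequality with $\beta=2\theta/(1+\eta)$. Times inside a block cost at most $Cr$.

For (c), use blocks of length $\lfloor b^{1/3}\rfloor$. Their increments are $o(\sqrt b)$, so (8) and the martingale invariance principle [18] give the Brownian limit.

For the lower bound, fix a large $w$ and divide $b$ into $q=\lceil z^2/w^2\rceil$ nearly equal blocks. Their lengths tend to infinity. By the central limit theorem just proved, each martingale increment exceeds $(w+1)\sqrt{b/q}$ with conditional probability at least $e^{-(w+2)^2/2}$. If all of them do, then $X_b\ge z\sqrt b$. Multiply the probabilities and let $w\to\infty$. □

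The next lemma limits what each simulation can add to the error.

**Lemma II.3.** *Let $\psi$, $\eta$ and $\theta$ be as in Lemma II.2(b). With high probability as $M\to\infty$, uniformly in $\theta$ and in the refinement search,*

$$\sum_{j<t}\psi(x_k,y_j(x_k))\le\theta t+\frac{(1+2\eta)M}{2\theta}+C_\eta M\qquad\text{for all }k\le M,\ t\ge0. \tag{9}$$

*Proof.* Let $H_k$ be the supremum of the left side minus $\theta t$, over all $t$ and the first $k$ designs. Put $H_0=0$. Let $G_k$ be the supremum in Lemma II.2(b) for the draw $x_k\in I_k$. Either $I_k$ contains an earlier design or $\tau(I_k)$ is bounded. The shared-past bound therefore gives

$$H_k\le H_{k-1}+C+G_k.$$

Given the past, $G_k$ is stochastically at most $C_\eta$ plus an exponential variable of mean $(1+\eta)/(2\theta)$. Thus, after enlarging $C_\eta$, the variable $H_M-C_\eta M$ is stochastically at most a sum of $M$ independent such variables. The law of large numbers gives (9). □

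**Theorem II.4.** *Let Assumptions 1–3 hold. Suppose that $M\to\infty$ and $M/L\to0$, and put*

$$z^*=\sqrt{2ML/T}+\sqrt{2\log M}.$$

*For every $\delta>0$:*

*(i) $Z\le(1+\delta)z^*$ with high probability, uniformly over refinement searches.*

*(ii) Algorithm 1, with $\eta$ small and $R$ large, has $Z\ge(1-\delta)z^*$ with high probability.*

*Proof.* The sums $S_t$ belong to $\psi=(f_h-g)/\sigma_0$, which has asymptotic variance one.

*Upper bound.* Put $t_k=\min\{\tau(I_k),T\}$. We first show that a search cannot make these times much larger than $L$. Apply Lemma II.3 to a small multiple of $\mu_x(\phi_q)-\phi_q$, with $q$ large and $\theta$ small, both fixed. By (7), with high probability,

$$\log a_t(x_k)\ge(\lambda_*-\eta)t-C_\eta M\qquad\text{for all }k\le M,\ t\ge t_0.$$

Lemma II.1(a) and $M=o(L)$ then give $t_k\le(1+O(\eta))L$.

Next apply Lemma II.3 to $\psi$ with $\theta=\sqrt{M/(2L)}\to0$. Since $M=o(\sqrt{ML})$,

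$$\max_kS_{t_k}(x_k)\le(1+O(\eta))\sqrt{2ML}.$$

Finally, use Lemma II.2(b) with $\theta=\sqrt{\log M/(2T)}$ and $z=(1+2\eta)\log M/(2\theta)$. A union bound over $k$ gives, with high probability,

$$\max_k[S_T(x_k)-S_{t_k}(x_k)]\le(1+\eta)\sqrt{2T\log M}+C_\eta. \tag{10}$$

Adding the last two bounds proves (i).

*Lower bound: initialization.* The number of draws in step 1 is bounded in probability, and the accepted point has a bounded density. By Lemma II.2(a), with high probability its measurement error is at most $M^{1/4}/\sqrt T=o(b^{-1/2})$. On the initial cell, Hölder continuity then gives $\hat f-f_h(x)=o(b^{-1/2})$. Also $\sigma_0(x)/\hat\sigma\to1$ and $\lambda(x)-\hat\lambda\to0$ uniformly there. We condition on such an initialization.

Write $S(I)=E_IS_{\tau(I)}$. It is within $O(1)$ of $S_{\tau(I)}(x)$ for every $x\in I$. Initially, $S(I)$, $\tau(I)$ and $\ell(I)$ are $O(\sqrt b)$.

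*Lower bound: one repetition.* Condition on the past, and suppose that

$$\tau(I)\le(1-\eta/3)L,\qquad \ell(I)\le(1-\eta/3)\ell. \tag{11}$$

Since $Rb=o(L)$, the repetition has room below the limits $T$ and $\ell$. The shared-past bound gives $\hat\tau>\tau(I)$. At time $\tau(I)+\lceil b^{3/4}\rceil$, the value $\hat S_t(x^-)$ is fixed. By Lemma II.2(c), $\hat S_t(x)$ is asymptotically normal with standard deviation $b^{3/8}\gg b^{1/4}$. Hence $\hat\tau=\tau(I)+o(b)$ in probability.

Let $W$ be the Brownian limit of the increments after $\tau(I)$. Let $s_R$ be the almost surely unique maximizer of $W(s)-s/\sqrt2$ on $[0,R]$. Then $\hat s/b$ converges in law to $s_R$, jointly with those increments.

By (7) and Lemma II.2(a), $\log(a_{\tau(I)+s}/a_{\tau(I)})=\hat\lambda s+o(b)$ in probability, uniformly for $s\le CRb$. Lemma II.1(a) then shows that the new cell $I'$ has $\tau(I')-\tau(I)=\hat s+o(b)$ in probability. Consequently,

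$$\left(\frac{\tau(I')-\tau(I)}{b},\ \frac{(\ell(I')-\ell(I))\log2}{\hat\lambda b},\ \frac{S(I')-S(I)}{\sqrt b}\right)\Longrightarrow(s_R,s_R,W(s_R)), \tag{12}$$

uniformly in the past. The first two entries are bounded, and the third has bounded moments by Lemma II.2(a). The conditional means therefore converge uniformly, and the conditional variances are bounded.

The variable $\sup_{s\geq0}(W(s)-\theta s)$ is exponential with mean $1/(2\theta)$. It is convex in $\theta$, and its derivative is minus the maximizer. The maximizer thus has mean $1/(2\theta^2)$. Taking $\theta=1/\sqrt2$ and using monotone convergence,

$$Es_R\uparrow1,\qquad EW(s_R)\uparrow\sqrt2\qquad(R\to\infty).$$

*Lower bound: accumulation.* Stop the process if (11) fails. By Doob's inequality, all partial sums of the entries of (12) stay within $o(M)$ of the sums of their limiting means, in probability. Up to the stopping time,

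$$\tau(I)\le(1-\eta+o(1))L,\qquad \ell(I)\le\big((1-\eta)(1+\eta/2)+o(1)\big)\ell.$$

So, with high probability, (11) never fails. For large $R$, the final cell then satisfies

$$S(I)\ge(1-2\eta)M\sqrt{2b}=(1-2\eta)\sqrt{2ML}.$$

At least $\eta M/2$ independent draws remain for step 3, and $T-\tau(I)\ge\eta T/3$. Apply Lemma II.2(c) with $z=(1-\eta)\sqrt{2\log M}$. With high probability, one draw has

$$S_T-S_{\tau(I)}\ge(1-\eta)\sqrt{2(T-L)\log M}.$$

Replacing $T-L$ by $T$ changes the right side by at most $\sqrt{2L\log M}=o(\sqrt{ML})$. This proves (ii). □

**Remark 2.** Inequality (10) needs only $M\to\infty$ and $\log M=o(T)$. Since $t_k\le C(\ell+1)$, levels $\ell=O(\sqrt T)$ give $Z\le(1+o(1))\sqrt{2\log M}$ for all such budgets. If instead $\sqrt{T\log T}\ll\ell\le T$, there is a budget $M=o(\ell)$ for which the first term of $z^*$ dominates. The independent-error estimate thus fails long before the grid can hold a whole simulation fixed.

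## III. Modified Search with a Large Budget: False Attainment of a Target Value

Suppose now that $\ell\log2/T\to c\in(0,\infty]$. Define the *apparent objective*

$$f^c(x)=f_h(x)-\max_\nu\Big\{[f_h(x)-\nu(g(x,\cdot))]\,\min\{1,c/\lambda(\nu)\}\Big\}, \tag{13}$$

where $\nu$ ranges over the invariant probability measures of $\Phi_x$ on $\Lambda_x$. By F3, $f^c<f_h$ everywhere. For $c=\infty$, (13) reduces to the ergodic minimum $\min_\nu\nu(g)$ studied in ergodic optimization [19].

Write $V_t(x)=tf(x,h,t)$. By the shared-past bound, there is $C_*$ such that $V_t$ varies by at most $C_*$ on any cell $J$ for $t\le\tau(J)$. Put $V(J)=E_JV_{\tau(J)}$.

**Algorithm 2.** *Input:* a simulated design $x^-$, the numbers $\nu(g)$ and $\lambda(\nu)$ for a periodic measure $\nu$ of $\Phi_{x^-}$, a small $\eta$, and integers $N,R'$. Put $d=N\log2/\lambda(\nu)$ and $u=\min\{1,c/\lambda(\nu)\}$.

1. Let $I$ be the cell of level $\lceil\sqrt T\,\rceil$ containing $x^-$.
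2. Repeat $Q=\lfloor(1-\sqrt\eta)uT/d\rfloor$ times:
   - Draw $R'$ points from $I$.
   - For $J=I$ and each subcell $J$ that is $N$ levels finer, let $\hat\tau(J)$ be the first $t\le T$ at which the values $V_t$ at the drawn points in $J$ differ by more than $C_*$. Let $\hat V(J)$ be one of those values.
   - Replace $I$ by the subcell for which $(\hat\tau(J)-\hat\tau(I),\hat V(J)-\hat V(I))$ is closest to $(d,d\,\nu(g))$. If an estimate is undefined, use any subcell containing a drawn point.
3. Draw one last point from $I$.

**Lemma III.1.** *Given $\eta$, there are $N$ and $R'$ such that the following holds for large $T$. In each repetition with $\tau(I)\le T-CN$, with conditional probability at least $1-\eta$, the chosen subcell $J$ satisfies*

$$\tau(J)-\tau(I)=d+O(\eta N),\qquad V(J)-V(I)=d\,\nu(g)+O(\eta N). \tag{14}$$

*Proof.* We first show that such a subcell exists. Let $\omega$ be the image under $y_{\tau(I)}$ of a coordinate segment, as in Lemma II.1. Let $P$ be a point of the periodic orbit. Apply (5) to the middle third of $\omega$ and a bump function at $P$. Since $\mu_{x^-}$ has full support, the image of that third under $\Phi_{x^-}^{k_0}$ passes close to $P$, for a large $k_0$ independent of $I$. The image of $\omega$ is tangent to $\mathcal C$ and extends a definite length on both sides. It therefore crosses the local stable manifold of $P$.

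Let $x\in I$ correspond to the crossing. For fixed $N$ and $k\le CN$, the state $y_{\tau(I)+k}(x)$ differs by $o(1)$, as $T\to\infty$, from an orbit of $\Phi_{x^-}$ that converges exponentially to the periodic orbit. Let $J$ be the subcell containing $x$, and put $k=\tau(J)-\tau(I)\le CN$. Lemma II.1(a) and (7) give

$$N\log2=k\lambda(\nu)+o(N)\qquad(N\to\infty).$$

Also $V(J)-V(I)=k\,\nu(g)+O(1)$. This is (14) for large $N$.

It remains to check the estimates. In any of the cells $J$ considered, $\hat\tau(J)>\tau(J)$. By Lemma II.2(c), there is $b_0$, independent of $N$, such that two independent points of $J$ have values $V_{\tau(J)+b_0}$ more than $C_*$ apart with probability at least $1/2$. There are $2^{nN}+1$ cells to consider. For large $R'$, with probability at least $1-\eta$, all of them have $\hat\tau(J)\le\tau(J)+b_0$. Every estimate is then correct to $O(1)$, so the chosen subcell satisfies (14). □

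**Theorem III.2.** *Let Assumptions 1–3 hold, and let $T\to\infty$ with $\ell\log2/T\to c\in(0,\infty]$. Fix $\delta>0$.*

*(i) Suppose that $\log M=o(T)$, and let $D\subset B$ be closed. With high probability, uniformly over refinement searches, every simulated $x_k\in D$ has $f(x_k,h,T)\ge\inf_Df^c-\delta$.*

*(ii) There is a refinement search with $M=O(T)$ that, with high probability, finds a design with $f(x_k,h,T)\le\inf_Bf^c+\delta$. Its tuning depends on the system and on $\delta$, and it reads only running averages.*

*Proof.* (i) Put $t_k=\min\{\tau(I_k),T\}$. Lemma II.2(a) and a union bound give $\max_k|S_T(x_k)-S_{t_k}(x_k)|=o(T)$ in probability. Moreover, $\log a_{t_k}(x_k)\le\ell\log2+C$. It therefore suffices to prove the deterministic statement

$$\liminf_{T\to\infty}\big[f_h(x)-\sigma_0(x)S_t(x)/T\big]\ge\inf_Df^c \tag{15}$$

for all sequences $x\in D$ and $t\le T$ with $\log a_t(x)\le\ell\log2+C$.

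Pass to a subsequence with $x\to x^*$ and $t/T\to u$. If $u=0$, the limit is $f_h(x^*)\ge f^c(x^*)$. Otherwise, we may assume that the empirical measures of the first $t$ states converge to an invariant measure $\nu$ of $\Phi_{x^*}$. By (7), $t^{-1}\log a_t\to\lambda(\nu)$, so $u\le\min\{1,c/\lambda(\nu)\}$. The limit in (15) equals $f_h(x^*)-u[f_h(x^*)-\nu(g)]$, which is at least $f^c(x^*)$.

(ii) Choose a design and a measure whose value in (13) is within $\delta/3$ of $\inf_Bf^c$. By F3 and the continuity of $\nu(g)$ and $\lambda(\nu)$, the measure may be taken periodic. The periodic orbit persists for nearby designs, and on a small neighborhood its value stays within $\delta/2$ of the infimum. Draw from $B$ until a point $x^-$ falls in this neighborhood, and run Algorithm 2. The choices in Lemma III.1 are uniform over the neighborhood.

The final level is $\lceil\sqrt T\,\rceil+QN\le\ell$ for large $T$. A repetition that violates (14) still changes $\tau$ and $V$ by only $O(N)$. Take $\eta$ small. As long as there have been at most $2\eta Q$ violations, $\tau(I)$ remains below $T-CN$, so Lemma III.1 applies. Hence, with high probability, that number is never exceeded.

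Since $d\asymp N$, the final cell has

$$\tau(I)=uT+O(\sqrt\eta\,T),\qquad V(I)=uT\nu(g)+O(\sqrt\eta\,T).$$

By Lemma II.2(a), with high probability the last draw satisfies

$$f(x,h,T)=u\,\nu(g)+(1-u)f_h(x^-)+O(\sqrt\eta).$$

The search uses $R'Q=O(T)$ simulations, plus a number bounded in probability. Taking $\eta$ small proves (ii). □

**Corollary III.3.** *Under the hypotheses of Theorem III.2, the following hold.*

*(a) Let $\inf_Bf^c<f_0<\min_Bf_h$, so that no design meets the target. A refinement search with $O(T)$ simulations obtains $f(x,h,T)<f_0$ with high probability. With $o(T)$ simulations, the probability tends to zero.*

*(b) If $c=\infty$, then*
$$\min_{x\in B_\ell}f(x,h,T)\longrightarrow\inf_{x\in B}\min_\nu\nu(g(x,\cdot))<\min_Bf_h.$$
*In particular, no constant $\gamma$ bounds the errors by $\gamma\sigma_0(x)/\sqrt T$ for all $T$ and all points of the Cartesian grids.*

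*Proof.* The first claim in (a) is Theorem III.2(ii). For the second, we may increase the budget so that $M\to\infty$. Then $L\asymp T$, and Theorem II.4(i) gives $Z=o(\sqrt T)$.

In (b), the lower bound is (15) with $t=T$, which applies because $\log a_T=O(T)$. For the upper bound, take a corner of the final cell in a successful run of Algorithm 2. It belongs to $B_\ell$. Since $u=1$, the shared-past bound controls all but $O(\sqrt\eta\,T)$ of its steps. □

## IV. Application to a Synthetic Solenoid Problem

All constants can be computed for a model map on the solid torus $S^1\times\{|\zeta|\le1\}$. For $x\in[0,1]$, let

$$\Phi_x(\vartheta,\zeta)=\big(2\vartheta+x,\ \zeta/4+e^{i\vartheta}/2\big),\qquad g=x-(1+2x)\cos(\vartheta+x).$$

The attractor is a Smale–Williams solenoid, so Assumption 1 holds. Since $\vartheta_t+x=2^t(\vartheta_0+x)$, Assumption 2 holds for every initial state. Under $\mu_x$ the angle is uniform and successive cosines are uncorrelated. Therefore

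$$f_h(x)=x,\qquad \sigma_0(x)=\frac{1+2x}{\sqrt2},\qquad \lambda(\nu)=\log2\quad\text{for every }\nu.$$

For $1\ll M\ll\min\{T,\ell\}$, Theorem II.4 gives the sharp selection error

$$z^*=\sqrt{2M\min\{1,\ell/T\}}+\sqrt{2\log M}.$$

The ergodic minimum of $g$ is attained at the fixed point with $\vartheta=-x$. If $\ell/T\to r>0$, the apparent objective is

$$f^c(x)=x-(1+2x)\min\{1,r\}.$$

For $r<1/2$, its unique minimizer is the true optimum $x=0$. For $r>1/2$, it is $x=1$. Consider a refinement search with subexponential budget whose lowest measurement tends to the lowest attainable value $\min f^c$. For $r>1/2$, Theorem III.2(i), applied to $D=[0,1-\epsilon]$, shows that its reported design tends to the worst point of the feasible domain.

## V. Conclusion

When simulations share an initial state, the uncertainty of a selected measurement depends on the grid level and the number of simulations, as well as on $h$ and $T$. Under Assumptions 1–3 and for $1\ll M\ll L$, the largest error of a refinement search is asymptotically $\sqrt{2ML/T}+\sqrt{2\log M}$ times the sampling term in (2). If the grid level is proportional to $T$, a number of simulations proportional to $T$ suffices to report some targets that no design meets.

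The results support tying grid refinement to averaging length. For subexponential budgets, keeping $T$ at least of order $\ell^2$ limits the error of every refinement search to the classical $\sqrt{2\log M}$ standard deviations. We do not claim that α-DOGSX itself produces the larger errors. It chooses its points deterministically and makes refinement conditional on further sampling.

The proofs assume exact arithmetic and uniform hyperbolicity with one unstable direction. They do not cover discretized autonomous flows such as the Lorenz system, or systems with several positive exponents. The sharp constant for budgets $M$ comparable to $L$ also remains open.

## References

[1] Beyhaghi, P., Alimo, R., Zhao, M., and Bewley, T. R., "A Delaunay-based method for optimizing infinite time averages of numerical discretizations of ergodic systems," AIAA Paper 2020-0903, 2020.

[2] Beyhaghi, P., Alimo, R., and Bewley, T., "A derivative-free optimization algorithm for the efficient minimization of functions obtained via statistical averaging," arXiv:1910.12393, 2019.

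[3] Oliver, T. A., Malaya, N., Ulerich, R., and Moser, R. D., "Estimating uncertainties in statistics computed from direct numerical simulation," *Physics of Fluids*, Vol. 26, 2014, 035101.

[4] Frontin, C. V., and Darmofal, D. L., "Output error behavior for discretizations of ergodic, chaotic ODE systems," arXiv:2210.07939, 2022.

[5] Smith, J. E., and Winkler, R. L., "The optimizer's curse: Skepticism and postdecision surprise in decision analysis," *Management Science*, Vol. 52, 2006.

[6] Blum, A., and Hardt, M., "The Ladder: A reliable leaderboard for machine learning competitions," *International Conference on Machine Learning*, 2015.

[7] Shinbrot, T., Ott, E., Grebogi, C., and Yorke, J. A., "Using chaos to direct trajectories to targets," *Physical Review Letters*, Vol. 65, 1990.

[8] Leitão, J. C., Lopes, J. M. V. P., and Altmann, E. G., "Importance sampling of rare events in chaotic systems," arXiv:1701.06265, 2017.

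[9] Pemantle, R., "Search cost for a nearly optimal path in a binary tree," *Annals of Applied Probability*, Vol. 19, 2009.

[10] Addario-Berry, L., and Maillard, P., "The algorithmic hardness threshold for continuous random energy models," arXiv:1810.05129, 2018.

[11] Guyader, A., Hengartner, N., and Matzner-Løber, E., "Simulation and estimation of extreme quantiles and extreme probabilities," *Applied Mathematics and Optimization*, Vol. 64, 2011.

[12] Dolgopyat, D., "Limit theorems for partially hyperbolic systems," *Transactions of the American Mathematical Society*, Vol. 356, 2004.

[13] Schnellmann, D., "Law of iterated logarithm and invariance principle for one-parameter families of interval maps," *Probability Theory and Related Fields*, Vol. 162, 2015.

[14] Bowen, R., *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*, Lecture Notes in Mathematics 470, Springer, 1975.

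[15] Gouëzel, S., and Liverani, C., "Compact locally maximal hyperbolic sets for smooth maps: fine statistical properties," *Journal of Differential Geometry*, Vol. 79, 2008.

[16] Sigmund, K., "Generic properties of invariant measures for Axiom A diffeomorphisms," *Inventiones Mathematicae*, Vol. 11, 1970.

[17] Ruelle, D., *Thermodynamic Formalism*, Addison-Wesley, 1978.

[18] Hall, P., and Heyde, C. C., *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[19] Jenkinson, O., "Ergodic optimization in dynamical systems," *Ergodic Theory and Dynamical Systems*, Vol. 39, 2019.
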